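# A SECOND-MOMENT PROOF OF THE REGRET BOUND FOR CONCURRENT POSTERIOR SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $G$ agents run posterior sampling in a common tabular environment and pool their data, Ali Taïga et al. (2022) bound the Bayesian regret per agent by $\tilde O(HS\sqrt{AT/G})$. Their argument, like the single-agent argument it extends, is built on confidence sets. We give a short proof that uses no confidence set, tail inequality or union bound. Its only statistical estimate is the variance of an average. The proof has explicit constants and covers every prior and every correlation between the agents' samples. It also accounts for a lower-order start-up cost that the original statement omits, and we show that this cost cannot be removed.

## 1 INTRODUCTION

Posterior sampling is among the simplest ways to explore an unknown environment: draw a model from the posterior and act as if it were true (Thompson, 1933; Strens, 2000). Its standard analysis is less simple. Following Osband et al. (2013), one imports the confidence sets of an optimistic algorithm (Jaksch et al., 2010), shows that they contain the true and sampled models with high probability, and adds up their widths.

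The same method has been applied to teams of agents that learn in parallel, a setting in which posterior sampling was proposed by Dimakopoulou & Van Roy (2018). The main theorem of Ali Taïga et al. (2022) states that the regret per agent decreases as $1/\sqrt G$, however the agents' samples are correlated. The statistical work in their proof is delegated to Lemma 17 of Jaksch et al. (2010), which in turn rests on two exponential deviation inequalities.

We show that variances are enough. At each depth a policy uses only $S$ state-action pairs. For the optimal policy of the true model, both these pairs and the value function are fixed before any data arrive. We can therefore afford to *add* the squared empirical Bellman errors over these pairs, and posterior sampling transfers the resulting bound to each agent. We first state the theorem with its necessary lower-order term. We then reduce it to two short lemmas, both proved from first principles.

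## 2 PROBLEM FORMULATION

There are $S$ states, $A$ actions, a horizon $H$ and a fixed initial distribution $\rho_1$. A Markov decision process (MDP) $M$ assigns to each state-action pair $x=(s,a)$ a law for the reward $r\in[0,1]$ and the next state $s'$. We write $V_h^{M,\pi}(s)$ for the expected reward collected by policy $\pi$ at depths $h,\dots,H$ starting from $s$, with $V_{H+1}^{M,\pi}=0$. As in Osband et al. (2013), we associate with each $M$ a deterministic optimal policy $\pi^M$, and we write $V^M_h=V_h^{M,\pi^M}$.

The true MDP $M^*$ is drawn from an arbitrary prior $\phi$. A team of $G$ agents acts in it for $K=\lfloor T/H\rfloor\ge1$ episodes. Given $M^*$, each visit to a pair produces a fresh draw from its law. The history $\mathcal H_k$ lists all transitions $(s,a,r,s')$ observed before episode $k$, indexed by episode, agent and depth. If agent $g$ follows $\pi_k^g$ in episode $k$, we define

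$$\Delta_k^g=\mathbb E_{s\sim\rho_1}\big[V_1^{M^*}(s)-V_1^{M^*,\pi_k^g}(s)\big],\qquad \text{MeanBayesRegret}=\frac1G\sum_{k=1}^K\sum_{g=1}^G\mathbb E\,\Delta_k^g .$$

Other conventions for ties and for the last transition of an episode are covered in Appendix C.

## 3 WHAT REGRET CAN A TEAM OF AGENTS GUARANTEE?

### 3.1 Concurrent posterior sampling

**Algorithm 1** Concurrent PSRL (Ali Taïga et al., 2022)

For $k=1,\dots,K$:

1. Using $\mathcal H_k$ and fresh randomness, draw $(M_k^1,\dots,M_k^G)$ from any joint law whose marginals all equal the posterior $\phi(\cdot\mid\mathcal H_k)$.
2. Each agent $g$ starts from a fresh draw of $\rho_1$ and follows $\pi_k^g=\pi^{M_k^g}$ for $H$ steps.
3. Add all observed transitions to the history.

The samples may be independent, identical or coordinated. In every case,

$$(M_k^g,\mathcal H_k)\ \text{ and }\ (M^*,\mathcal H_k)\ \text{ have the same law.}\tag{1}$$

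**Theorem 1.** *Let $L=1+\lfloor\log_2(GT)\rfloor$. For every prior and every joint law of the samples, Algorithm 1 satisfies*

$$\text{MeanBayesRegret}\le 2LHS\sqrt{\frac{AT}{G}}+LH\min\{K,SA\}.\tag{2}$$

*In particular, $\text{MeanBayesRegret}\le 3LHS\sqrt{AT/G}$ whenever $T\ge AG$ or $G\le HS$.*

The proofs of this theorem and of the statements below are given in Appendix B.

### 3.2 The issue with very large teams

Ali Taïga et al. (2022) state their bound without a second term. Read as a statement about large $T$, it follows from Theorem 1. It cannot hold uniformly in $G$, since no number of agents can help during the first episode.

**Proposition 1.** *(i) For $S=1$ and $A=2$, there is a prior under which $\text{MeanBayesRegret}\ge H/2$ for every $G$ and every joint law of the samples.*

*(ii) For $S\ge3$, $A\ge2$ and $H\ge2\log_2S$, there is a prior under which agents sharing one sample have $\text{MeanBayesRegret}\ge H\min\{K,SA\}/32$ for every $G$.*

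In the range of part (ii), any bound valid for all priors and joint laws must be at least the second term of (2), divided by $32L$. Theorem 1 therefore gives the rate $\tilde O(HS\sqrt{AT/G})$ for every $T$ and $G$ at which that rate is true.

The original proof loses this term in its last display, where counts frozen at the start of an episode are summed as if they increased after every visit. For $K=1$, this would bound a sum equal to $GH$ by one that is at most $2\sqrt{SAGH}$.

## 4 REGRET FROM VARIANCES

### 4.1 Doubling steps

We order the steps $t=(k,g,h)$ lexicographically, as if the agents took turns within each episode. There are at most $GT$ steps. Let $x_t=(s_t,a_t)$ be the pair visited at step $t$.

We encode an outcome $(r,s')$ as the vector $o=(r,e_{s'})\in\mathbb R^{1+S}$, where $e_{s'}$ is a standard basis vector. With $w_h^M=(1,V_{h+1}^M)$ and the Euclidean norm,

$$w_h^M\cdot o=r+V_{h+1}^M(s')\in[0,H],\qquad \|o\|^2\le2,\qquad\|w_h^M\|^2\le1+S(H-1)^2\le SH^2.\tag{3}$$

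Given $M^*$, draw in advance an independent i.i.d. sequence of outcomes for each pair $x$, and let the $j$-th visit to $x$ read the $j$-th entry. Policies are fixed during an episode, so this does not change the law of the process. Let $\mu_x$ be the mean outcome of $x$ in $M^*$, and let $\hat\mu_{x,n}$ be the average of its first $n$ entries.

Let $D=\{1,2,4,\dots,2^{L-1}\}$. If step $t$ is the $j$-th visit to $x_t$, let $n_t$ be the largest element of $D$ with $n_t\le j$. We call $t$ a *doubling step* if $j\in D$. We call $t$ *clean* if no doubling step has occurred in its episode up to and including $t$, and we write $\mathcal C$ for the set of clean steps. Three facts follow directly.

- **(a)** There are at most $SAL$ doubling steps, at most one for each pair $x$ and each $n\in D$.
- **(b)** At most $n$ steps have $(x_t,n_t)=(x,n)$, since this requires $n\le j<2n$.
- **(c)** If $t=(k,g,h)$ is clean, the first $n_t$ outcomes of $x_t$ are in $\mathcal H_k$. Indeed, the $n_t$-th visit to $x_t$ is a doubling step no later than $t$, so it belongs to an earlier episode.

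### 4.2 Analysis

The empirical Bellman error of a model $M$ along its own policy is

$$u_h^M(s,n)=V_h^M(s)-w_h^M\cdot\hat\mu_{(s,\pi_h^M(s)),\,n}.$$

For $t=(k,g,h)$ and $M=M_k^g$, we set

$$w_t=w_h^M,\qquad u_t=u_h^M(s_t,n_t),\qquad z_t=w_t\cdot(\hat\mu_{x_t,n_t}-\mu_{x_t}).$$

In words, $u_t$ compares the sample with the data, and $z_t$ compares the data with the truth. Together they control the regret.

**Lemma 1.** $\displaystyle \text{MeanBayesRegret}\le LHSA+\frac1G\,\mathbb E\sum_{t\in\mathcal C}(u_t+z_t).$

The next lemma takes the place of confidence sets.

**Lemma 2.** $\displaystyle \mathbb E\sum_{t\in\mathcal C}n_tu_t^2\le\tfrac14\,GT\,SLH^2\quad\text{and}\quad\mathbb E\sum_{t\in\mathcal C}z_t^2\le2S^2ALH^2.$

Theorem 1 then follows from the Cauchy–Schwarz inequality.

The first estimate is the key one. We do not know which state an agent will visit, so we bound its squared error by a sum over all possibilities. Summing the errors of the whole sampled model, over all pairs and in all directions, would lose a factor $\sqrt{SA}$ in the regret. Summing only along the model's own policy and value function leaves $S$ scalar terms for each $n\in D$, which is exactly what the rate allows.

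## 5 DISCUSSION

The confidence-set proof needs Hoeffding's inequality for rewards and the $\ell_1$ deviation inequality of Weissman et al. (2003) for transitions. It then needs a union bound over pairs and sample sizes, a choice of confidence level, and a separate treatment of the failure event. Here the variance computation of Lemma 2 replaces all of these. Stopping at the first doubling step handles both unvisited pairs and the delay in sharing data.

The price is a logarithm in the leading term where confidence sets give the square root of one, which leaves the $\tilde O$ rate unchanged. In return, the argument also applies to unbounded rewards of finite variance (Appendix C). We do not claim that the leading term is optimal in $S$ or $H$. We also leave open how far coordination can reduce the start-up cost, since Proposition 1(ii) concerns a shared sample.

## REFERENCES

Adrien Ali Taïga, Aaron Courville, and Marc G. Bellemare. Introducing coordination in concurrent reinforcement learning. 2022.

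Idan Barnea, Ofir Schlisselberg, and Yishay Mansour. Collaborating in multi-armed bandits with strategic agents. *arXiv:2605.13145*, 2026.

Yan Chen, Perry Dong, Qinxun Bai, Maria Dimakopoulou, Wei Xu, and Zhengyuan Zhou. Society of agents: Regret bounds of concurrent Thompson sampling. In *Advances in Neural Information Processing Systems*, 2022.

Pedro Cisneros-Velarde, Boxiang Lyu, Sanmi Koyejo, and Mladen Kolar. One policy is enough: Parallel exploration with a single policy is near-optimal for reward-free reinforcement learning. *arXiv:2205.15891*, 2022.

Maria Dimakopoulou and Benjamin Van Roy. Coordinated exploration in concurrent reinforcement learning. In *International Conference on Machine Learning*, 2018.

Omar Darwiche Domingues, Pierre Ménard, Emilie Kaufmann, and Michal Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. In *Algorithmic Learning Theory*, 2021.

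Taewon Goo and Kihyuk Hong. Minimax-optimality of posterior sampling for reinforcement learning. *arXiv:2609.33246*, 2026.

Nima Hamidi and Mohsen Bayati. The elliptical potential lemma for general distributions with an application to linear Thompson sampling. *arXiv:2102.07987*, 2021.

Thomas Jaksch, Ronald Ortner, and Peter Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11, 2010.

Cem Kalkanlı and Ayfer Özgür. An improved regret bound for Thompson sampling in the Gaussian linear bandit setting. In *IEEE International Symposium on Information Theory*, 2020.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Yingru Li and Zhi-Quan Luo. Prior-dependent analysis of posterior sampling reinforcement learning with function approximation. *arXiv:2403.11175*, 2024.

Ian Osband, Daniel Russo, and Benjamin Van Roy. (More) efficient reinforcement learning via posterior sampling. In *Advances in Neural Information Processing Systems*, 2013.

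Daniel Russo and Benjamin Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4), 2014.

Daniel Russo and Benjamin Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

Malcolm Strens. A Bayesian framework for reinforcement learning. In *International Conference on Machine Learning*, 2000.

William R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25, 1933.

Tsachy Weissman, Erik Ordentlich, Gadiel Seroussi, Sergio Verdú, and Marcelo Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, HP Laboratories, 2003.

Zihan Zhang, Xiangyang Ji, and Simon S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. In *Conference on Learning Theory*, 2021.

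Zihan Zhang, Yuxin Chen, Jason D. Lee, and Simon S. Du. Settling the sample complexity of online reinforcement learning. *arXiv:2307.13586*, 2023.

## APPENDIX A RELATED WORK

**Posterior sampling in MDPs.** Identity (1) is the posterior sampling lemma of Russo & Van Roy (2014) and Osband et al. (2013). Lemma 1 is a stopped version of the latter's Bellman decomposition. The closest precedent for Lemma 2 is Goo & Hong (2026), who prove a sharper single-agent bound. They also compare a sampled model with the data in the direction of its own value function, and use that this direction is deterministic for a fixed model. They control the resulting error with empirical Bernstein confidence sets. Our contribution is the observation that summing squares along the model's own policy makes concentration unnecessary at the rate of Theorem 1.

**Concurrent posterior sampling.** Chen et al. (2022) also state the per-agent rate $\tilde O(HS\sqrt{AT/G})$ for general priors, with a better dependence on $S$ for Dirichlet priors. For bandits with a shared sample, Barnea et al. (2026, Theorem C.4) give the bound $\tilde O(\sqrt{AT/G}+A)$, which has the same form as (2).

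**Analyses without confidence sets.** For bandits, Russo & Van Roy (2016) argue through information gain, and Kalkanlı & Özgür (2020) and Hamidi & Bayati (2021) through posterior covariances. Hamidi and Bayati need only finite noise variance. Li & Luo (2024) use posterior variances in linear mixture MDPs with independent priors across depths. These single-agent arguments combine a decoupling inequality with a potential that tracks the posterior. Our proof needs neither.

**Standard devices.** Doubling of visit counts appears in Jaksch et al. (2010), and estimates refreshed at powers of two appear in Zhang et al. (2021; 2023). Charging the cost of parallelism to doubling rounds is used by Cisneros-Velarde et al. (2022), among others. Drawing outcomes in advance is a textbook construction (Lattimore & Szepesvári, 2020, Section 4.6). The tree in Proposition 1 is a deterministic version of a familiar hard instance (Domingues et al., 2021).

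## APPENDIX B PROOFS

**Theorem 1.** *Algorithm 1 satisfies $\text{MeanBayesRegret}\le 2LHS\sqrt{AT/G}+LH\min\{K,SA\}$. This is at most $3LHS\sqrt{AT/G}$ if $T\ge AG$ or $G\le HS$.*

*Proof.* By (b), $\sum_t1/n_t\le SAL$. Cauchy–Schwarz and Lemma 2 give

$$\mathbb E\sum_{t\in\mathcal C}u_t\le\sqrt{SAL}\,\Big(\mathbb E\sum_{t\in\mathcal C}n_tu_t^2\Big)^{1/2}\le\frac L2\,HS\sqrt{AGT},$$

$$\mathbb E\sum_{t\in\mathcal C}z_t\le\sqrt{GT}\,\Big(\mathbb E\sum_{t\in\mathcal C}z_t^2\Big)^{1/2}\le\sqrt{2L}\,HS\sqrt{AGT}.$$

Since $L/2+\sqrt{2L}\le2L$, Lemma 1 bounds the regret by $2LHS\sqrt{AT/G}+LHSA$. The regret is also at most $HK$, which gives (2).

Finally, $H\min\{K,SA\}\le\min\{HSA,\sqrt{HSAT}\}$, which is at most $HS\sqrt{AT/G}$ if $T\ge AG$ or $G\le HS$. □

**Lemma 1.** $\text{MeanBayesRegret}\le LHSA+\frac1G\,\mathbb E\sum_{t\in\mathcal C}(u_t+z_t)$.

*Proof.* Fix $k$ and $g$. Write $V=V^{M_k^g}$, and let $s_1,r_1,\dots,s_H,r_H,s_{H+1}$ be the agent's trajectory. For $t=(k,g,h)$ with outcome $o_t$, put

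$$d_t=V_h(s_h)-r_h-V_{h+1}(s_{h+1})=V_h(s_h)-w_t\cdot o_t .$$

By (1), the true and sampled optimal values have the same expectation. Hence

$$\mathbb E\,\Delta_k^g=\mathbb E\Big[V_1(s_1)-\sum_{h=1}^Hr_h\Big]=\mathbb E\sum_{h=1}^Hd_{(k,g,h)}.$$

The steps of this trajectory that are not clean, if there are any, form a final segment $h=\tau,\dots,H$. Their terms telescope to $V_\tau(s_\tau)-\sum_{h\ge\tau}r_h\le H$. By (a), such segments occur in at most $SAL$ episodes. Over all episodes and agents they contribute at most $GH\cdot SAL$.

Now condition on $M^*$ and on everything that happens before $o_t$ is read. This determines $V$, $x_t$ and whether $t$ is clean, and the conditional mean of $o_t$ is $\mu_{x_t}$. Therefore

$$\mathbb E\big[\mathbb 1_{\{t\in\mathcal C\}}d_t\big]=\mathbb E\big[\mathbb 1_{\{t\in\mathcal C\}}\big(V_h(s_h)-w_t\cdot\mu_{x_t}\big)\big]=\mathbb E\big[\mathbb 1_{\{t\in\mathcal C\}}(u_t+z_t)\big].$$

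Summing over $t$ and dividing by $G$ proves the lemma. □

**Lemma 2.** $\mathbb E\sum_{t\in\mathcal C}n_tu_t^2\le\frac14GT\,SLH^2$ *and* $\mathbb E\sum_{t\in\mathcal C}z_t^2\le2S^2ALH^2$.

*Proof.* Fix $s$, $h$, $x$ and $n$, and condition on $M^*$. The action $\pi_h^{M^*}(s)$ and the vector $w_h^{M^*}$ are then deterministic. By the Bellman equation and (3), $-u_h^{M^*}(s,n)$ is an average of $n$ i.i.d. variables in $[0,H]$ minus their mean. Likewise, $\hat\mu_{x,n}-\mu_x$ is an average of $n$ i.i.d. vectors of squared norm at most $2$ minus their mean. Averaging divides variance by $n$, so

$$\mathbb E\big[n\,u_h^{M^*}(s,n)^2\big]\le H^2/4,\qquad\mathbb E\big[n\,\|\hat\mu_{x,n}-\mu_x\|^2\big]\le2.\tag{4}$$

For the first claim, fix $t=(k,g,h)$ and let $N_k(x)$ be the number of visits to $x$ in $\mathcal H_k$. Define

$$F(M,\mathcal H_k)=\sum_{s}\ \sum_{n\in D:\ n\le N_k(s,\pi_h^M(s))}n\,u_h^M(s,n)^2 .$$

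The restriction on $n$ makes this a function of $M$ and $\mathcal H_k$ alone. If $t$ is clean, then by (c) the quantity $n_tu_t^2$ is one of the terms of $F(M_k^g,\mathcal H_k)$. We apply (1), then drop the restriction on $n$ and apply (4):

$$\mathbb E\big[\mathbb 1_{\{t\in\mathcal C\}}n_tu_t^2\big]\le\mathbb E\,F(M_k^g,\mathcal H_k)=\mathbb E\,F(M^*,\mathcal H_k)\le SLH^2/4 .$$

Summing over at most $GT$ steps gives the first claim.

For the second, (3) gives $z_t^2\le SH^2\|\hat\mu_{x_t,n_t}-\mu_{x_t}\|^2$. By (b) and (4),

$$\mathbb E\sum_{t\in\mathcal C}z_t^2\le SH^2\sum_x\sum_{n\in D}\mathbb E\big[n\,\|\hat\mu_{x,n}-\mu_x\|^2\big]\le2S^2ALH^2.\qquad\square$$

This completes the proof of Theorem 1. The remaining proof shows only that its second term is needed.

**Proposition 1.** *For every $G$, the regret can be (i) at least $H/2$ for every joint law of the samples, when $S=1$ and $A=2$; (ii) at least $H\min\{K,SA\}/32$ for a shared sample, when $S\ge3$, $A\ge2$ and $H\ge2\log_2S$.*

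*Proof.* (i) One of the two actions, chosen uniformly, always pays $1$, and the other pays $0$. In the first episode each agent samples the wrong model with probability $1/2$, and then loses $H$.

(ii) Let $d=\lfloor\log_2(S-1)\rfloor$, so that $1\le d\le H/2$. Agents start at the root of a complete binary tree with $d$ levels. It has $2^d-1\le S-2$ nodes and $2^{d-1}\ge S/4$ leaves. At internal nodes the first action moves left and all others move right. The remaining states are absorbing. One of them pays $1$ per step, and all other rewards are $0$.

There are $m=2^{d-1}A\ge\max\{2,SA/4\}$ leaf-action pairs. Under the prior, one of them, chosen uniformly, leads to the paying state. The others lead to a fixed absorbing state that pays nothing.

With a shared sample, all agents try the same pair in each episode. Until they succeed, this pair is uniform among those not yet tried. Episode $k\le m$ therefore fails with probability $1-k/m$, and a failure costs each agent $H-d\ge H/2$. With $K'=\min\{K,m\}$,

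$$\text{MeanBayesRegret}\ge\frac H2\sum_{k=1}^{K'}\Big(1-\frac km\Big)=\frac{HK'}2\Big(1-\frac{K'+1}{2m}\Big)\ge\frac{HK'}8\ge\frac{H\min\{K,SA\}}{32}.\qquad\square$$

## APPENDIX C VARIANTS OF THE MODEL

**Random tie-breaking.** Suppose the optimal policy of a sample is selected with an independent random seed. Regard the seed as part of the model, and give $M^*$ an independent seed of its own. Identity (1) and the proof are unchanged. This includes stochastic optimal policies, whose action at each state and depth can be drawn in advance.

**Unrecorded final states.** If the history omits $s_{H+1}$, treat a visit to $x$ at depth $H$ as a visit to a separate copy of $x$ with outcome $(r,0)$. Since $w_H^M=(1,0)$, the proof applies with $2SA$ pairs, and (2) holds with $2A$ in place of $A$.

**Unbounded rewards.** Suppose rewards have means in $[0,1]$ and variances at most $\sigma^2$. Lemma 1 still holds, because the rewards discarded there satisfy $\mathbb E[\mathbb 1_{\{t\notin\mathcal C\}}r_t]\ge0$. The two constants in (4) become $(\sigma+H/2)^2$ and $1+\sigma^2$. Hence (2) holds with its first term multiplied by $1+\sigma$.
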